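\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Cbiso}{\mathbb{C}_{\mathsf{BISO}}}
\newcommand{\Cperm}{\mathbb{C}_{\mathsf{Perm}}}
\newcommand{\Mhat}{\widehat M}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\av}{\mathsf{av}}
\newcommand{\ssq}{\mathsf{SS}}
\newcommand{\xt}{\widetilde x}
\newcommand{\thhat}{\widehat\theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\bf\LARGE The Rate $n^{-53/54}$ for Permutation-based Models\\[4pt] in Almost Linear Time}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A bivariate isotonic matrix whose rows and columns are shuffled by unknown permutations is a standard nonparametric model in ranking and crowd-labeling. Given $n^2$ noisy samples from an $n\times n$ matrix of this kind, the minimax rate in normalized squared Frobenius norm is $n^{-1}$ up to logarithms. Mao, Pananjady and Wainwright obtained the rate $\widetilde O(n^{-3/4})$ in time $O(n^{2.5})$, and the best published polynomial-time rate is $\widetilde O(n^{-5/6})$. We give an estimator with rate $n^{-53/54+o(1)}$ and running time $n^{2+o(1)}$. The result extends to rectangular matrices and partial observations. Its main ingredient is a dimension reduction that pools information across different groups of rows through the columns they share.
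\end{abstract}

\section{Introduction}

In pairwise comparisons and in crowd-labeling, the data are noisy entries of a matrix of probabilities. Classical models give this matrix a parametric form~\cite{BT52,DS79}. Permutation-based models~\cite{Cha15,SBGW17,SBW21} ask only that it become monotone along both dimensions once its rows and columns are suitably ordered. The larger class costs at most logarithmic factors in the minimax rate. However, the estimators known to attain that rate search over permutations, and it is a basic question how closely an efficient algorithm can approach it.

\paragraph{Related work.}
Consider an $n\times n$ matrix and about $n^2$ observations, for which the minimax rate is $\widetilde\Theta(n^{-1})$. Singular value thresholding attains $\widetilde O(n^{-1/2})$~\cite{Cha15,SBGW17}. Mao, Pananjady and Wainwright~\cite{MPW18,MPW20} reached $\widetilde O(n^{-3/4})$ by comparing partial row sums. Liu and Moitra~\cite{LM20} obtained $n^{-5/6+o(1)}$ from $n^{o(1)}$ observations per entry. Pilliat, Carpentier and Verzelen~\cite[Corollary 2.5]{PCV24} proved the rate $\widetilde O((n/N)^{5/6})$ from $N$ observations, which is the best rate reported in the recent survey~\cite{CV25}. Their ranking method uses monotonicity in one direction only, and its rate is optimal under that weaker assumption. Near-minimax efficient procedures are known when one of the two permutations is given~\cite{LM20,PCV23}, and for estimating a level set~\cite{GCV24}.

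We borrow several ideas. Hierarchical sorting, change-point localization and spectrally weighted comparisons come from~\cite{LM20,PCV23,PCV24}, and localization near a level set is central to~\cite{GCV24}. Repeated spectral removal of outliers is the filtering method of robust statistics~\cite{DKK16}. We compress moment tensors one factor at a time, following the iterative projection method that Li and Liu~\cite{LL22} developed for clustering mixtures.

\paragraph{Our contributions.}
We improve both the rate and the running time in the main theorem of~\cite{MPW18}. Compared with~\cite{LM20,PCV24}, the factor separating the efficient rate from the minimax rate falls from $n^{1/6}$ to $n^{1/54+o(1)}$.

\paragraph{Main theorem (informal)}
{\it From $\Theta(n^2)$ Bernoulli samples of a permuted bivariate isotonic matrix $M^*\in[0,1]^{n\times n}$, one can compute in time $n^{2+o(1)}$ an estimate $\Mhat$ with}
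\[
\E\Big[\frac1{n^2}\|\Mhat-M^*\|_F^2\Big]\le n^{-53/54+o(1)}.
\]

The algorithm refines partitions of the rows and of the columns. We show that the only obstacle to further refinement is a family of small raised or lowered corners inside the current blocks. Moment tensors reveal the rows of these corners, provided that we first find a low-dimensional subspace in which those rows are visible. The covariance of a single group of rows does not always supply a small enough subspace. Our \emph{two-sided reduction} finds a smaller one by multiplying the aggregated rows by the data matrix itself. Both factors have decaying singular values, so the decay compounds, while monotonicity prevents the signal of the corners from cancelling.

\paragraph{Organization.}
Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:main} gives the algorithm and its guarantee, and Section~\ref{sec:app} gives applications. Proofs are in Section~\ref{sec:proofs}, except for the operation count, which is in Appendix~\ref{app:time}.

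\paragraph{Notation.}
The letters $c,C$ denote positive universal constants that may vary between occurrences. With $n$ the larger dimension of the matrix, put
\[
\ell=\log^2 n,\qquad T=\lceil\log^7 n\rceil,\qquad L=\lceil\exp(\log^{2/3}n)\rceil=n^{o(1)}.
\]
\emph{Throughout, $f\lesssim g$ means $f\le L^Cg$ for a universal $C$.} An event holds with overwhelming probability (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in all other parameters. A dyadic number is an integer power of two. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_\infty$ is the largest absolute entry, $\Pi_V$ is the orthogonal projection onto $V$, and $\lambda_\nu$ is the $\nu$-th largest eigenvalue. The median of $m$ ordered objects is the $\lceil m/2\rceil$-th smallest.

\section{Background and problem setup}\label{sec:setup}

\subsection{Matrix models}

Let $n=n_1\ge n_2$ and $n\ge2$. The class $\Cbiso$ consists of the matrices in $[0,1]^{n_1\times n_2}$ that are nondecreasing along every row and every column. The class $\Cperm$ consists of all matrices obtained from these by permuting rows and columns. For the unknown $M^*\in\Cperm$, fix row and column orders that make it monotone. Words such as ``below'' and ``highest'' refer to these hidden orders. For a set $P$ of rows and a set $Q$ of columns, $\av(P,Q)$ is the mean of $M^*$ on $P\times Q$, and
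\[
\ssq(P,Q)=\sum_{i\in P,\,j\in Q}\big(M^*_{ij}-\av(P,Q)\big)^2 .
\]

\subsection{Observation model}

We use the model of~\cite{MPW18}. For $N\le n_1n_2$, we receive a $\mathsf{Poi}(N)$ number of independent samples. Each consists of a uniformly random position $(i,j)$ and a value $M^*_{ij}+z$. The noise $z$ is centered and sub-Gaussian with a known parameter $\zeta^2$, and its law may depend on the position. This includes Bernoulli observations.

Assign the samples at random to $L$ \emph{batches}, which are then independent. Set
\begin{equation}\label{eq:param}
\gamma=\frac{N}{Ln_1n_2},\qquad \sigma^2=\frac{\zeta^2\vee1}{\gamma},\qquad R=\Big(\frac{n_2}{\sigma^2}\Big)^{1/54}.
\end{equation}
A batch yields the matrix $Y=M^*+W$ whose $(i,j)$ entry is $\gamma^{-1}$ times the sum of the values seen at $(i,j)$. The entries of $W$ are independent and centered. We have $\sigma\ge1$, and we assume $R\ge1$, since our bound is otherwise trivial. In particular $N\ge n$, so a sample of fixed size $N$ contains one of size $\mathsf{Poi}(N/2)$ w.o.p., and our theorem also covers fixed sample sizes.

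Every estimate below is computed from a \emph{fresh} batch, meaning one on which its other inputs do not depend. Unrelated computations may share batches, so $O(T^3)$ batches suffice. This is less than $L$ for large $n$.

\section{Main results}\label{sec:main}

\subsection{Statistical limits of estimation}

For Bernoulli observations and $n_1\le N\le n_1n_2$, the minimax risk over $\Cperm$ for the loss $\|\Mhat-M^*\|_F^2/(n_1n_2)$ is $n_1/N$ up to logarithmic factors~\cite{MPW18,MPW20}. We use this only as a benchmark. In the notation~\eqref{eq:param}, it corresponds to a squared error of about $\sigma^2n$, and we shall achieve $R\sigma^2n$.

\subsection{Efficient algorithms}

A \emph{chain} of dyadic scale $p$ is a list of disjoint sets of rows $P_1,P_2,\dots$, called \emph{groups}, such that $p\le|P_u|<2p$ and all of $P_u$ lies below all of $P_{u+1}$. Chains of columns are defined in the same way. As in~\cite{MPW18}, we first sort and then denoise. The denoising step is wavelet thresholding~\cite{DJ94}.

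\paragraph{Algorithm 1 (meta-algorithm)}
\begin{itemize}
\item Step 1: Partition the rows into groups arranged in chains, and do the same for the columns.
\item Step 2: For each pair of a row chain and a column chain, arrange the corresponding submatrix of a fresh $Y$ in the order of the chains. Prepend zeros to make its dimensions dyadic, and expand it in the tensor product of the two Haar bases. Keep a coefficient if its absolute value exceeds $2\ell\sigma$ and its basis function has at least $\sigma^2$ nonzero entries.
\item Step 3: Invert the transforms and clip to $[0,1]$ to obtain $\Mhat$.
\end{itemize}

\begin{proposition}\label{prop:meta}
Suppose that Step 1 produces at most $L$ chains on each side. Let $\cE=\sum_{P,Q}\ssq(P,Q)$, summed over all row groups $P$ and column groups $Q$. Then w.o.p.\ $\|\Mhat-M^*\|_F^2\lesssim\cE+\sigma n$.
\end{proposition}

It remains to make $\cE$ small. We describe the subroutines for rows; each has a transposed version for columns. The \emph{power method} means $T$ iterations from a Gaussian start. Applied to a matrix $A$, it returns w.o.p.\ a unit vector $\xi$ in the row space of $A$ with $\|A\xi\|\ge\|A\|/2$. (If $A=0$, the step is skipped.)

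\subsubsection{Screening}

A \emph{panel} consists of a set $P$ of rows with $p\le|P|<2p$ and of at most $d$ disjoint sets of columns, each of size at least $\sigma^2$. We require $d\le10p$. Row $i$ is represented by a vector $\theta_i\in\real^d$, which has a coordinate
\[
\sigma^{-1}|Q|^{-1/2}\sum_{j\in Q}M^*_{ij}
\]
for each column set $Q$ and is padded with zeros. A \emph{copy} $y_i$ of $\theta_i$ is the same vector computed from a fresh $Y$.

A \emph{test} is a nonnegative unit vector $w\in\real^d$. Its value $\ip w{\theta_i}$ is defined for every row of the matrix and is nondecreasing in the hidden order. Its \emph{deviation} at $i$ within a set of rows is $\ip w{y_i}$ minus the median of these numbers over the set. A panel maintains a set $I\subset P$ of \emph{active} rows, initially $P$. It is skipped once $I$ is empty.

\paragraph{Subroutine 1 (screening a list of vectors)}
\begin{itemize}
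\item Step 1: Replace each nonzero $w$ in the list by the test $|w|/\|w\|$, with absolute values taken entrywise. From one copy of each row, compute all deviations within $P$.
\item Step 2: \emph{Record} a test for which the most rows of $P$ have deviation above $2L$, and a test for which the most have deviation below $-2L$.
\item Step 3: Remove from $I$ every row whose absolute deviation exceeds $L$ under one of these two tests. If now $|I|<3|P|/4$, set $I=\emptyset$.
\end{itemize}

\paragraph{Subroutine 2 (trimming)}
Repeat $T$ times: form the matrix with rows $y_i$, $i\in I$, subtract its mean row, and screen the vector in $\real^d$ returned by the power method.

\subsubsection{Corner removal}

A \emph{patch system} is a bipartite graph whose vertices carry sets of rows on one side and sets of columns on the other. Several vertices may carry the same set. We require that, for some dyadic $p$ and $d$,
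\begin{itemize}
\item all the sets have sizes in $[p,2p)$, and each side has at most $G=21n/p$ vertices;
\item all degrees are at most $d$, and the \emph{patches} $P\times Q$ given by the edges $P\sim Q$ are disjoint;
\item $\sigma^2\le p$, $\;1\le d\le p$ and $pd\le n_2$.
\end{itemize}
Each vertex forms a panel with the sets of its neighbors. Let $\tau=\sigma\sqrt{pd}$, and let $k$ be the smallest dyadic number that is at least $\min\{d,(p/d)^{1/4}\}$. Then
\begin{equation}\label{eq:k}
pd\le R^{27}\tau,\qquad k\le d,\qquad k^4\le16p/d,\qquad k^5\le16p .
\end{equation}
Subroutine 6 begins by giving each panel a center $\thhat\in\real^d$ and a $k$-dimensional subspace $U\subset\real^d$. Write $\xt_i=\Pi_U(\theta_i-\thhat)$. A copy of $\xt_i$ is a vector $\Pi_U(y_i-\thhat)$.

\paragraph{Subroutine 3 (tensor screening of a subspace $V\subset U^{\otimes s}$)}
View $\Pi_V$ as a tensor $\cT$ with $2s$ slots. For each $i\in I$, each $S\subset\{1,\dots,2s\}$ and each $\iota\in S$, form a vector in $U$ as follows. Leave slot $\iota$ free, contract the other slots of $S$ with independent copies of $\xt_i$, and contract the slots outside $S$ with independent standard Gaussian vectors. Repeat $T$ times independently, and screen the list of all resulting vectors.

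\paragraph{Subroutine 4 (lifting a subspace $V_1\subset U$)}
Tensor-screen $V_1$. Then do the following for $s=2,\dots,5$.
\begin{itemize}
\item Step 1: For $i\in I$, project the tensor product of $s$ independent copies of $\xt_i$ onto $V_{s-1}\otimes U$. Do so twice independently, obtaining $\widehat\phi_i$ and $\widehat\phi_i'$.
\item Step 2: Let $V_s\subset V_{s-1}\otimes U$ be spanned by the top $\lceil R^8\rceil$ eigenvectors of the symmetric part of $\sum_{i\in I}\widehat\phi_i\widehat\phi_i'^\top$, or by all of them if there are fewer. Tensor-screen $V_s$.
\end{itemize}

The next subroutine acts on the whole system. Consider matrices whose rows are indexed by the pairs (row vertex, active row) and whose columns are indexed by the pairs (column vertex, active column). Let $M^\square$ equal $M^*$ on the patches and zero elsewhere. Let $J_r$ and $J_c$ be the projections that subtract the mean within each row vertex and each column vertex. Let $X$ be block diagonal, with a block $X_P$ of rows $\xt_i^\top$ for each row vertex $P$. Define
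\[
Z=\tau^{-1}J_rM^\square J_c,\qquad B=Z^\top X .
\]
Thus $B$ acts on vectors $\xi=(\xi_P)\in\bigoplus_PU_P$. A copy $\widehat B=\widehat Z^\top\widehat X$ uses a separate fresh batch for each factor.

\paragraph{Subroutine 5 (two-sided reduction)}
\begin{itemize}
\item Step 1: For each row vertex $P$, initialize $V_P$ as the subspace $U^{R^6}$ of that panel, defined in Subroutine 6. If $k\le R^6$, stop. Otherwise let $\widehat\Gamma$ be the symmetric part of $\widehat B_1^\top\widehat B_2$, for two independent copies of $B$.
\item Step 2: Repeat $\lceil LGR^6\rceil$ times. Let $\Pi$ project onto the orthogonal complement of $\bigoplus_PV_P$. Apply the power method to $\Pi\widehat\Gamma\Pi$ to get $\xi$. Choose one vertex $P$ with probability $\|\xi_P\|^2$, and enlarge $V_P$ by the vector $\xi_P$.
\end{itemize}

\paragraph{Subroutine 6 (corner removal)}
\begin{itemize}
\item Step 1: At every vertex on both sides, trim, and then screen the all-ones vector. Let $\thhat$ be the mean of copies $y_i$ over $i\in I$. With two further copies, compute the symmetric part $\widehat\Sigma$ of $\sum_{i\in I}(y_i-\thhat)(y_i'-\thhat)^\top$. Let $U^\nu$ be the span of its top $\min\{\lceil\nu\rceil,k\}$ eigenvectors, and let $U=U^k$. Tensor-screen $U^\nu$ for $\nu=1,2,4,\dots,k$.
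\item Step 2: At every vertex, lift $U^{R^8}$.
\item Step 3: Repeat $T$ times: run Subroutine 5 and lift every $V_P$; then do the same for the columns.
\end{itemize}

Write $o(P)$ for the median element of $P$ in the hidden order. The next result says that the corners which survive carry little error.

\begin{proposition}\label{prop:corner}
Run Subroutine 6 on a patch system, and let $\cE_0=\sum_{P\sim Q}\ssq(P,Q)$. W.o.p.\ the following holds for all $h\in(0,1/d]$ and all integers $a,b\ge1$. Let $A_P$ be the $a$ highest rows of $P$, and $A_Q$ the $b$ highest columns of $Q$, among those active at the end. Let $F$ be any set of edges $P\sim Q$ at which these sets exist and satisfy
\begin{equation}\label{eq:corner}
\min_{i\in A_P}\sum_{j\in A_Q}\big(M^*_{ij}-M^*_{o(P),j}\big)\ge\frac{bh}4,\qquad
\min_{j\in A_Q}\sum_{i\in A_P}\big(M^*_{ij}-M^*_{i,o(Q)}\big)\ge\frac{ah}4 .
\end{equation}
Then $|F|\,abh^2\le\cE_0/L+L^CR\sigma^2n$. The same holds for the lowest rows and columns, with the signs of the differences reversed.
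\end{proposition}

\subsubsection{Iterated refinement}

The sorting algorithm splits groups repeatedly. Rows that fall close to a splitting threshold are set aside in \emph{buffers}. The \emph{color} of a group is the set of rounds in which its rows were put in a buffer.

\paragraph{Algorithm 2 (iterated refinement)}
Start with one group of rows and one group of columns. Perform $T$ rounds of Steps 1--4, and then Step 1 once more.
\begin{itemize}
\item Step 1 (chains): Collect the groups with the same color and the same dyadic size range into a list, ordered lexicographically by their positions in past splits. Run Steps 2 and 3 for each row list $(P_u)$ and each column list $(Q_v)$. Denote their scales by $p_1$ and $p_2$.

\item Step 2 (windows): Consider all dyadic $h\in[1/p_1,1]$ and $q\in[1,n]$ with $qp_2\ge L\sigma^2/(4h)$. The \emph{windows} are the sets $Q_{mq+1}\cup\dots\cup Q_{mq+q}$, $m\ge0$. For each $u$, estimate $\av(P_u,\Omega)$ for all windows $\Omega$. For each $\eta\in\{0,h/4,\dots,1\}$, select the last window with estimate at most $\eta+h/8$ and the first with estimate at least $\eta-h/8$, if they exist. Trim the panel formed by $P_u$ and its at most $10p_1$ selected windows. Do the same with rows and columns exchanged.

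\item Step 3 (patches): Let $p=\min\{p_1,p_2\}$. For each dyadic $h\le1$ with $ph\ge L\sigma^2$, estimate all the block means $\av(P_u,Q_v)$. Select block $(u,v)$ if the estimates at both $(u+1,v)$ and $(u,v+1)$ exceed its own by at least $3h/8$. A comparison with a nonexistent block counts as passed.

Split each group uniformly at random into \emph{pieces} with sizes in $[p,2p)$, and join two pieces if their product lies in a selected block. Let $d$ be the largest dyadic number not exceeding $\min\{1/h,n_2/p\}$. Replace each piece of degree $D$ by $\lceil D/d\rceil$ vertices that divide its edges among them, at most $d$ each. Run Subroutine 6. Do the same for the blocks whose estimate exceeds those at $(u-1,v)$ and $(u,v-1)$ by at least $3h/8$.

\item Step 4 (splitting): For each group, take the tests recorded in this round by its panels and by those of its pieces, together with the zero vector. Compute their deviations within the whole group. The \emph{score} of a row is its largest deviation plus its smallest deviation. Draw a uniformly shifted grid of mesh $L/4$ on the real line. For each grid point, the rows with scores within $4\ell$ of it form a buffer group. The other rows form one group for each cell of the grid. Split the column groups likewise.
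\end{itemize}
If Step 1 produces more than $L$ lists on a side, or Step 3 more than $G$ vertices on a side, we stop and return $\Mhat=0$.

\begin{theorem}\label{thm:main}
Let $\Mhat$ be the output of Algorithm 1, with Algorithm 2 as its first step. For every $M^*\in\Cperm$ and every $N\le n_1n_2$,
\[
\frac1{n_1n_2}\|\Mhat-M^*\|_F^2\le\exp\big(C\log^{2/3}n_1\big)\Big(\frac{(\zeta^2\vee1)\,n_1}{N}\Big)^{53/54}
\]
with probability at least $1-(n_1n_2)^{-3}$, and also in expectation. The estimator can be computed with $n_1^{2+o(1)}$ arithmetic operations. Without fast matrix multiplication, $n_1^{13/6+o(1)}$ operations suffice.
\end{theorem}

The exponent $53/54$ replaces $3/4$ in~\cite[Theorem 2]{MPW18} and $5/6$ in~\cite[Corollary 2.5]{PCV24}.

\section{Applications}\label{sec:app}

In crowd-labeling with known answers, $M^*_{ij}$ is the probability that worker $i$ answers question $j$ correctly. If workers can be ordered by skill and questions by difficulty, then $M^*\in\Cperm$~\cite{SBW21}. Within the range $N\le n_1n_2$, Theorem~\ref{thm:main} shows that $n_1^{o(1)}\varepsilon^{-54/53}$ answers per worker suffice for mean squared error $\varepsilon$. Any method needs order $\varepsilon^{-1}$.

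In ranking, $M^*_{ij}$ is the probability that item $i$ is preferred to item $j$. Under strong stochastic transitivity (SST), ranking the items makes this matrix nondecreasing in one index and nonincreasing in the other. Reversing one of the orders shows that $M^*\in\Cperm$. Hence $N\le n^2$ uniformly sampled comparisons give mean squared error $n^{o(1)}(n/N)^{53/54}$. Replacing $\Mhat$ by $(\Mhat+\mathbf 1\mathbf 1^\top-\Mhat^\top)/2$ enforces $\Mhat_{ij}+\Mhat_{ji}=1$ without increasing the error.

\section{Proofs}\label{sec:proofs}

Relabel the rows and columns so that $M=M^*\in\Cbiso$. We assume that $n$ exceeds a universal constant; for smaller $n$, any estimate with entries in $[0,1]$ satisfies Theorem~\ref{thm:main}. Each probabilistic statement is applied conditionally on the earlier inputs of the step in question. There are polynomially many such statements, so w.o.p.\ they all hold together.

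\subsection{Some preliminary lemmas}

\begin{lemma}\label{lem:conc}
(a) We have $\E W_{ij}^2\le C\sigma^2$. For each fixed matrix $A$, w.o.p.
\[
|\ip AW|\le\ell\max\{\sigma\|A\|_F,\ \sigma^2\|A\|_\infty\}.
\]
(b) Let $A_t$ be independent random matrices whose number and dimensions are at most $n^C$. Suppose that $\|A_t\|\le K$ w.o.p., and that $\sum_t\E A_tA_t^\top$ and $\sum_t\E A_t^\top A_t$ have norms at most $v$. Then w.o.p.\ $\|\sum_t(A_t-\E A_t)\|\lesssim\sqrt v+K$.
\end{lemma}

\begin{proof}
If $y$ is a value observed at $(i,j)$, then
\[
\log\E e^{tW_{ij}}=\gamma\,\E[e^{ty/\gamma}-1-ty/\gamma]\le C\sigma^2t^2\qquad\text{for }|t|\le\sigma^{-2}.
\]
A Chernoff bound gives (a). For (b), apply the matrix Bernstein inequality~\cite[Theorem 1.6]{Tro12} to the centered versions of $A_t\mathbf 1\{\|A_t\|\le K\}$. By Cauchy--Schwarz, truncation changes the mean of the sum by at most $n^{-\omega(1)}\sqrt v$.
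\end{proof}

In particular, the noise $z_i=y_i-\theta_i$ of a copy is centered, has covariance of norm at most $C$, and satisfies $|\ip w{z_i}|\le\ell\|w\|$ w.o.p.\ for each fixed $w$. Thus deviations are within $2\ell$ of their noiseless values. Also, a mean of $m\ge\sigma^2$ entries is estimated within $\ell\sigma/\sqrt m$.

In a panel, write $o=o(P)$ and $x_i=\theta_i-\theta_o$. These vectors are coordinatewise nondecreasing in $i$, and $x_o=0$. Hence
\begin{equation}\label{eq:align}
\ip{x_i}{x_{i'}}\ge\min\{\|x_i\|,\|x_{i'}\|\}^2\qquad\text{if $i$ and $i'$ are on the same side of $o$.}
\end{equation}
A \emph{shell} of radius $r$ is a set of active rows on one side of $o$ with $r\le\|x_i\|<2r$. By~\eqref{eq:align}, each shell has a nonnegative unit vector $u$ with $|\ip{x_i}u|\ge r$ throughout. The rows with $\|x_i\|\ge1$ fall into $O(\log n)$ shells.

A nonempty active set contains at least $|P|/4$ rows $i\le o$ and at least $|P|/4$ rows $i\ge o$. So for a monotone real sequence $(a_i)$, any real $a$, and $s\in\{1,2\}$,
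\begin{equation}\label{eq:median}
\sum_{i\in I}|a_i-a_o|^s\le\frac4{|I|}\sum_{i,i'\in I}|a_i-a_{i'}|^s\le8\sum_{i\in I}|a_i-a|^s .
\end{equation}

The next lemma adapts the low-rank approximation argument of~\cite{Cha15,SBGW17}.

\begin{lemma}\label{lem:width}
Let $\nu\ge1$ be an integer.

(a) If the vectors $a_i$, $i\in I$, are coordinatewise nondecreasing in $i$, and each is nonnegative or nonpositive, then $\lambda_{\nu+1}(\sum_ia_ia_i^\top)\lesssim\nu^{-2}\sum_i\|a_i\|^2$.

(b) Let $a_i=\Pi(\theta_i-\thhat)$ for an orthogonal projection $\Pi$, and let $\phi_i=a_i^{\otimes s}$ with $s\le5$. If $\|x_i\|_1\lesssim\sqrt d$ on $I$ and $\sum_{i\in I}\|a_i\|^{2s}\lesssim p$, then $\lambda_{\nu+1}(\sum_{i\in I}\phi_i\phi_i^\top)\lesssim pd/\nu^3$.
\end{lemma}

\begin{proof}
If the squared distances of a family of vectors to a $K$-dimensional subspace sum to $\Delta$, then the sum of their outer products has $\lambda_{K+m}\le\Delta/m$. We apply this with $m\le n$. Small values of $\nu$ are covered by the trace.

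(a) Let $H=\sum_i\|a_i\|^2$. Approximate by zero the vectors with $\|a_i\|^2\le H/(nm)$. Sort the others into $O(m\log n)$ classes of constant sign in which $\|a_i\|^2$ varies by a factor of at most $1+1/m$. If $a_{i'}$ is the shortest vector in the class of $a_i$, then, as in~\eqref{eq:align},
\[
\|a_i-a_{i'}\|^2\le\|a_i\|^2-\|a_{i'}\|^2\le\|a_i\|^2/m .
\]
Thus $\Delta\le2H/m$ with $K=O(m\log n)$.

(b) By monotonicity, $\|x_i-x_{i'}\|_1=|\ip{\mathbf 1}{x_i-x_{i'}}|$. So $I$ splits into $m$ classes of $\ell_1$-diameter $\lesssim\sqrt d/m$. If $a_{i'}$ is the shortest vector in the class of $a_i$, then $\|\phi_i-\phi_{i'}\|\lesssim\|a_i\|^{s-1}\sqrt d/m$. Thus $\Delta\lesssim pd/m^2$ with $K=m$.
\end{proof}

\begin{lemma}\label{lem:screen}
W.o.p.\ the following hold.

(a) A row that remains active after screening satisfies $|\ip w{x_i}|\le3L\|w\|$ for every $w$ in the list.

(b) After trimming, $\sum_{i\in I}\|x_i\|^2\lesssim p$.
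\end{lemma}

\begin{proof}
(a) Since $x_i$ has constant sign, $|\ip w{x_i}|\le|\ip{|w|}{x_i}|$, so it suffices to consider tests. Suppose $\ip w{x_i}>3L$ for a test $w$. Then every row $i'\ge i$ of $P$ has deviation above $2L$ under $w$. The first recorded test has at least as many rows with deviation above $2L$, so one of those rows is at most $i$. By monotonicity, $i$ has deviation above $2L-4\ell>L$ under that test, and is removed. The other sign is symmetric.

(b) Suppose $H=\sum_{i\in I}\|x_i\|^2\ge L^Cp$ for a large $C$. Let $A$ be the matrix with rows $x_i$, $i\in I$, minus its mean row. Some shell carries $H/(C\log n)$ of the sum, so~\eqref{eq:median} gives $\|A\|^2\ge H/(C\log n)$. The noise matrix has norm $\lesssim\sqrt p$ by Lemma~\ref{lem:conc}(b). Hence the screened unit vector $w$ satisfies
\[
\sum_{i\in I}\ip w{x_i}^2\ge\|Aw\|^2\ge\|A\|^2/16 .
\]
By (a), the surviving rows contribute at most $18L^2p$ to the left side. So the iteration reduces $H$ by at least $H/(C\log n)$. Initially $H\le n^2$, so $T$ iterations suffice.
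\end{proof}

\subsection{Proof of Proposition~\ref{prop:meta}}

Fix a pair of chains, and let the padded submatrix have size $m_1\times m_2$. Replacing each entry by its block mean gives a bivariate isotonic matrix $\overline M$. Let $\vartheta$ and $\bar\vartheta$ be corresponding Haar coefficients of the submatrix and of $\overline M$.

A coefficient whose support has at least $\sigma^2$ entries is observed within $\ell\sigma$. Any other coefficient has $|\vartheta|\le\sigma$. In both cases its squared error is at most
\[
C\min\{\vartheta^2,\ell^2\sigma^2\}\le C\ell\sigma|\bar\vartheta|+C(\vartheta-\bar\vartheta)^2 .
\]
Consider the basis functions with supports of shape $s_1\times s_2$. Each column of $\overline M$ is monotone with values in $[0,1]$, so telescoping along columns gives $\sum|\bar\vartheta|\le Cm_2s_1/\sqrt{s_1s_2}$. Telescoping along rows gives $Cm_1s_2/\sqrt{s_1s_2}$. The smaller of the two is at most $C\sqrt{m_1m_2}\le Cn$. Summing over $O(\log^2n)$ shapes and at most $L^2$ pairs of chains proves the claim. \qed

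\subsection{Proof of Theorem~\ref{thm:main}}

We use Proposition~\ref{prop:corner}, which is proved in Section~\ref{sec:corner}. By Proposition~\ref{prop:meta} and~\eqref{eq:param}, it suffices to show that w.o.p.\ Algorithm 2 ends with at most $L$ chains on each side and with $\cE\lesssim R\sigma^2n$. The bound in expectation follows because the normalized loss is at most one.

\subsubsection{Chains, cores and a potential}

Consider a group in Step 4. For a row above the median, the noiseless score is the largest noiseless deviation. For a row below the median, it is the smallest. So the noiseless score is nondecreasing, and it is observed within $4\ell$. Observed scores in two different cell groups differ by more than $8\ell$, and the same holds for two different buffers. Such pairs of children are therefore correctly ordered. Two groups of the same color first separated as two cell groups or as two buffers. Hence every list in Step 1 is a chain.

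In each round, a row enters a buffer with conditional probability $32\ell/L$. It does so at least $m=\lceil\sqrt{\log n}\rceil$ times with probability at most $(32T\ell/L)^m=n^{-\omega(1)}$. So w.o.p.\ each side has at most $(T+1)^m(1+\log_2n)\le L$ chains.

The \emph{core} $P^\circ$ of a group $P$ is its child with more than $0.9|P|$ rows, or the empty set if there is no such child. We claim that
\begin{equation}\label{eq:core}
\text{during the round, no row of $P^\circ$ becomes inactive in any panel.}
\end{equation}
Pieces have at least $L$ rows. By Hoeffding's inequality for sampling without replacement, w.o.p.\ every interval of the hidden order occupies the same fraction of a piece as of its group, up to an error of $0.1$. Suppose $P^\circ\ne\emptyset$, and consider the interval that it spans. This interval contains at least $80\%$ of $P$ and of each piece, and so it contains all their medians. On it, each recorded test varies by no more than the noiseless score does, that is, by at most $L/4+8\ell$. So no row in the interval has absolute deviation above $L$ under a recorded test in its panel, and no active set falls below three quarters of its panel. This proves~\eqref{eq:core}.

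Let $\cD$ be the part of $\cE=\sum_{P,Q}\sum_{i\in P,j\in Q}(M_{ij}-\av(P,Q))^2$ that comes from entries outside the products $P^\circ\times Q^\circ$. We shall prove that in each round
\begin{equation}\label{eq:round}
\cE\le C\log^4n\cdot\cD+L^CR\sigma^2n .
\end{equation}
Given this, consider the potential
\[
\Phi=\sum_{P,Q}\ssq(P,Q)\big(1+\log|P|+\log|Q|\big),\qquad \cE\le\Phi\le3\cE\log n .
\]
When a block is split, the values of $\ssq$ on its children sum to at most $\ssq(P,Q)$. Every child other than $P^\circ\times Q^\circ$ has a weight that is smaller by at least $\log(10/9)$. Thus $\Phi$ decreases by at least
\[
\log(10/9)\sum_{P,Q}\big(\ssq(P,Q)-\ssq(P^\circ,Q^\circ)\big)\ge c\cD .
\]
By~\eqref{eq:round}, the new potential is at most $(1-c/\log^5n)\Phi+L^CR\sigma^2n$. After $T$ rounds, $\cE\le\Phi\lesssim R\sigma^2n$, as required.

It suffices to prove~\eqref{eq:round} separately for each of the at most $L^2$ pairs of chains. Fix a pair $(P_u)$, $(Q_v)$, and restrict $\cE$ and $\cD$ to it.

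\subsubsection{Error due to row and column means}

For $i\in P_u$, put $\delta_{iv}=\av(i,Q_v)-\av(P_u,Q_v)$. Let $\cE_{\rm row}=\sum_{i,v}|Q_v|\delta_{iv}^2$, and define $\cE_{\rm col}$ symmetrically. We show that
\begin{equation}\label{eq:main-effects}
\cE_{\rm row}+\cE_{\rm col}\le C\log^2n\cdot\cD+L^C\sigma^2n .
\end{equation}
Because the groups are ordered, $\sum_i|\delta_{iv}|\le2p_1$ for each $v$. So the terms with $|\delta_{iv}|\le1/p_1$ contribute at most $2n$ to $\cE_{\rm row}$. Among the others we treat the positive ones; the negative ones are symmetric. For dyadic $h\in[1/p_1,1]$, for $\eta\in\{0,h/4,\dots,1\}$ and for $i\in P_u$, define the interval
\[
K_{h,i,\eta}=\{v:\ \av(P_u,Q_v)\le\eta,\ \ \av(i,Q_v)\ge\eta+3h/4\}.
\]
If $\delta_{iv}\ge h$, then $v\in K_{h,i,\eta}$ for some $\eta$. The positive terms therefore sum to at most $C\sum_{h,i,\eta}h^2p_2|K_{h,i,\eta}|$. The intervals with $p_2|K|\le L\sigma^2/h$ contribute $\lesssim\sigma^2n$. Each remaining interval $K$ contains a window made of $q>|K|/4$ groups for some dyadic $q$, and Step 2 considers this pair $(h,q)$.

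Fix $h$, $q$ and $i\in P_u$. For such an interval, let $\Omega$ be the last window with estimate at most $\eta+h/8$. Window means are estimated within $\ell\sigma/\sqrt{p_1qp_2}\le h/8$. So $\Omega$ exists and does not precede the window contained in $K$. Consequently,
\[
\av(i,\Omega)\ge\eta+3h/4,\qquad \av(P_u,\Omega)\le\eta+h/4 .
\]
If $m$ values of $\eta$ lead to the same $\Omega$, these two means differ by at least $(m+1)h/4\ge\sqrt m\,h/2$. Summing over the relevant $\eta$ gives
\[
\sum_\eta h^2p_2|K_{h,i,\eta}|\le16\sigma^2\|\theta_i-\bar\theta\|^2 ,
\]
where $\theta_i$ belongs to the panel of $(u,h,q)$ and $\bar\theta$ is its mean over $P_u$.

If the core is nonempty, let $\bar\theta^\circ$ be its mean. By~\eqref{eq:core} and Lemma~\ref{lem:screen}(b), $\sum_{i\in P_u^\circ}\|\theta_i-\bar\theta^\circ\|^2\lesssim p_1$. The vectors $\theta_i-\bar\theta$ sum to zero and the core holds most of the rows, so Cauchy--Schwarz gives $|P_u^\circ|\,\|\bar\theta^\circ-\bar\theta\|^2\le\sum_{i\in P_u\setminus P_u^\circ}\|\theta_i-\bar\theta\|^2$. Whether or not the core is empty, we obtain
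\[
\sigma^2\sum_{i\in P_u}\|\theta_i-\bar\theta\|^2\le L^C\sigma^2p_1+2\sum_{i\in P_u\setminus P_u^\circ}\sum_v\sum_{j\in Q_v}\big(M_{ij}-\av(P_u,Q_v)\big)^2 .
\]
Summing over $u$ and the $O(\log^2n)$ pairs $(h,q)$, and then transposing, proves~\eqref{eq:main-effects}.

\subsubsection{Error on the cores}

Fix a dyadic $h\in[1/(2n),1]$. Call an entry of $P_u\times Q_v$ \emph{high} if it is at least $\av(P_u,Q_v)+h$. Let $N_h$ be the number of high entries in the products of cores. We show that
\begin{equation}\label{eq:level}
h^2N_h\le C\log n\,(\cE_{\rm row}+\cE_{\rm col})+C\log^3n\cdot\cE/L+L^CR\sigma^2n .
\end{equation}
The same bound holds for low entries by symmetry. Summing over $h$ then bounds $\cE-\cD$, up to a constant factor and an additive $1$. Since $C\log^4n/L\le1/2$, combining the result with~\eqref{eq:main-effects} gives~\eqref{eq:round}.

Call a block \emph{steep} if the means at $(u+1,v)$ and $(u,v+1)$, where they exist, exceed its own by more than $h/2$. Suppose that this fails at $(u,v+1)$. Then every row $i$ with a high entry in the block has $\delta_{i,v+1}\ge h/2$. Arguing in the same way for columns, we see that the blocks that are not steep contribute at most $8(\cE_{\rm row}+\cE_{\rm col})$ to $h^2N_h$.

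In any row or column of blocks, at most $5/h$ blocks are last or are followed by an increase of at least $h/4$. So the blocks for which both increases are at least $h/4$ have total area at most $10np/h$, where $p=\min\{p_1,p_2\}$. If $ph<L\sigma^2$, the steep blocks contribute at most $10L\sigma^2n$, and we are done.

Otherwise, Step 3 estimates block means within $\ell\sigma/p\le h/20$. It selects all the steep blocks, and it selects only blocks for which both increases are at least $h/4$. There are thus at most $\min\{10np/h,\,nn_2\}/p^2\le20nd/p$ patches, and at most $n/p+20n/p=G$ vertices on each side. Moreover, $d\le1/h\le p$ and $\sigma^2\le p$. So Step 3 builds a patch system, and it has $\cE_0\le\cE$.

Consider a patch $P\times Q$ inside block $(u,v)$, and write $m=\av(P_u,Q_v)$. By~\eqref{eq:core}, it suffices to count the high entries whose row and column are active at the end. Say there are $N'>0$ of them, of which $b_1\ge b_2\ge\cdots$ lie in the successive highest active rows. Since $N'\le(1+\log n)\max_aab_a$, there are dyadic $a,b$ with $ab\ge N'/(C\log n)$ such that all of $A_P\times A_Q$ is high (compare~\cite[Lemma 2.1]{CV25}).

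Call the patch \emph{exceptional} if at least $b/2$ columns $j\in A_Q$ have $M_{o(P),j}\ge m+h/2$, or if the transposed statement holds. A patch that is not exceptional satisfies~\eqref{eq:corner}: in each sum, half of the terms are at least $h/2$, and all terms have the same sign. Applying Proposition~\ref{prop:corner} to each of the $O(\log^2n)$ pairs $(a,b)$ bounds the contribution of these patches by the last two terms of~\eqref{eq:level}.

An exceptional patch of the first kind has $abh^2\le8|P|\sum_{j\in Q}(M_{o(P),j}-m)_+^2$. At least $40\%$ of $P_u$ lies at or above $o(P)$. With $i,i'$ uniform in $P_u$ and $j'$ uniform in $Q_v$, it follows that
\[
0.4\,(M_{o(P),j}-m)_+\le\E|M_{ij}-M_{i'j'}|\le\E|\av(P_u,j)-\av(P_u,j')|+\E|\av(i,Q_v)-\av(i',Q_v)| .
\]
The last step passes through $M_{ij'}$ and uses that the difference of two rows, or of two columns, has constant sign. Squaring and summing over the patches shows that $\sum abh^2\le C(\cE_{\rm row}+\cE_{\rm col})$ over exceptional patches of the first kind. The second kind is symmetric. This proves~\eqref{eq:level}, and hence the error bound of Theorem~\ref{thm:main}. \qed

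\subsection{Proof of Proposition~\ref{prop:corner}}\label{sec:corner}

We need three lemmas, which are proved afterwards. Their conclusions hold w.o.p. The first describes a panel after Step 1 of Subroutine 6, and its bounds persist as $I$ shrinks.

\begin{lemma}\label{lem:prep}
If $I\neq\emptyset$, then
\[
\max_{i\in I}\|x_i\|_1\lesssim\sqrt d,\qquad \sum_{i\in I}\|x_i\|^2\lesssim p,\qquad \|\thhat-\theta_o\|\lesssim1,\qquad \sum_{i\in I}\|\xt_i\|^{10}\lesssim p .
\]
For every $\nu\in[1,k]$ and every $w\perp U^\nu$ with $\|w\|\le1$,
\begin{equation}\label{eq:resid}
\sum_{i\in I}\ip{\theta_i-\thhat}w^2\lesssim\min\{p/\nu^2,\ pd/\nu^3+\tau\}.
\end{equation}
If $w\perp U$, this sum is $\lesssim\tau$.
\end{lemma}

\begin{lemma}\label{lem:lift}
Let $A$ be any nonempty set of rows that remain active after $V_1$ is lifted. Let $u_1,u_2$ be any vectors of norm at most one with $\Pi_Uu_1\in V_1$. If $|\ip{x_i}{u_1}|\ge r_1$ and $|\ip{x_i}{u_2}|\ge r_2$ on $A$, where $r_1,r_2>0$, then
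\[
\min\bigg\{r_1^2,\ \ \frac{r_2^2}R,\ \ \frac{|A|\,r_1^2}{\tau\max\{R^2,\sqrt{\dim V_1}/R\}}\bigg\}\lesssim1 .
\]
\end{lemma}

\begin{lemma}\label{lem:two}
At the end of Subroutine 5, we have $\sum_P\dim V_P\lesssim GR^6$, and the projection $\Pi$ onto the complement of $\bigoplus_PV_P$ satisfies
\[
\|B\Pi\|^2\lesssim\tau_*:=\tau\Big(1+\frac{\cE_0}{\sigma^2n}\Big).
\]
\end{lemma}

Given these conclusions the argument is deterministic, so it applies to all $h,a,b,F$ at once. By symmetry, we treat the highest rows and columns and assume $a\le b$. Put $A_Q=\emptyset$ for the column vertices that do not meet $F$. Define $m$, $\Lambda$ and $\mu$ by
\[
m=|F|/G,\qquad mabh^2=\Lambda R\sigma^2p,\qquad \mu=mah/\tau .
\]
Thus $|F|abh^2=21\Lambda R\sigma^2n$. Suppose for a contradiction that $|F|abh^2>\cE_0/L$ and that $\Lambda$ exceeds a sufficiently large power of $L$. Since $h\le1/d$,
\begin{equation}\label{eq:bmu}
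b\mu\ge\Lambda R\tau\gtrsim\tau_* .
\end{equation}

\paragraph{Weights on the rows.}
For a row $i$ of a vertex $P$ with median $o$, define
\[
g_i=\tau^{-1}\sum_{Q\sim P}\sum_{j\in A_Q}(M_{ij}-M_{oj}).
\]
This is nondecreasing in $i$, and $g_o=0$. Let $I_P,I_Q$ be the active sets after Step 1. We claim that there are $\kappa_P\ge0$ with $\sum_P\kappa_P\lesssim G$ such that, on $I_P$,
\begin{equation}\label{eq:g}
|g_i|\lesssim1,\qquad \sum_i|g_i|\le Cb\kappa_P,\qquad |g_i|\le Cb\kappa_P/p\quad\text{for }i\le o .
\end{equation}
For an edge with nonempty active sets at both ends, let
\[
\alpha_{PQ}=\max_{i\in I_P}\sum_{j\in Q}|M_{ij}-M_{o(P),j}|,\qquad \beta_{PQ}=\max_{j\in I_Q}\sum_{i\in P}|M_{ij}-M_{i,o(Q)}| ,
\]
and set both to zero on other edges. Each maximum is attained at the highest or the lowest active element. So the $\ell_1$ bound of Lemma~\ref{lem:prep} gives $\sum_{Q\sim P}\alpha_{PQ}\lesssim\tau$ and $\sum_{P\sim Q}\beta_{PQ}\lesssim\tau$. This proves the first bound in~\eqref{eq:g}. It also shows that the numbers $\kappa_P=\tau^{-1}\sum_{Q\sim P}(\alpha_{PQ}+\beta_{PQ})$ have sum $\lesssim G$.

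For $j,j'\in I_Q$, inequality~\eqref{eq:median} gives
\[
\sum_{i\in I_P}|M_{ij}-M_{oj}|\le8\sum_{i\in I_P}\big(|M_{ij}-M_{ij'}|+|M_{ij'}-M_{oj'}|\big).
\]
Averaging over $j'$ bounds this by $C(\alpha_{PQ}+\beta_{PQ})$, which proves the second bound. For the third, note that~\eqref{eq:corner} forces every $j\in A_Q$ to lie above $o(Q)$. For active $i\le o\le i'$ and active $j'\le o(Q)$, we therefore have
\[
M_{oj}-M_{ij}\le(M_{i'j}-M_{i'j'})+(M_{i'j'}-M_{ij'}).
\]
There are at least $p/4$ choices of each of $i'$ and $j'$. Averaging over them gives the bound $8(\alpha_{PQ}+\beta_{PQ})/p$, as needed.

\paragraph{Choice of a vertex.}
Let $v$ be the indicator vector of the sets $A_Q$, so that $\|v\|^2\le Gb$. In each iteration of Step 3, Lemma~\ref{lem:two} gives $\|\Pi B^\top v\|^2\lesssim\tau_*Gb$. Hence the costs
\[
1+\kappa_P+\frac1T\sum_{\text{iterations}}\Big(\frac{\dim V_P}{R^6}+\frac{\|(\Pi B^\top v)_P\|^2}{\tau_*b}\Big)
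\]
sum to $\lesssim G$ over the row vertices. Write the degree of $P$ in $F$ as $t_Pm$, so that $\sum_Pt_P=G$. Some vertex has cost $\lesssim t_P$. Fix this $P$, and write $t=t_P$. Then $t\gtrsim1$ and $\kappa_P\lesssim t$. Moreover, at least $T/2$ iterations are \emph{good}, in the sense that
\begin{equation}\label{eq:good}
\dim V_P\lesssim tR^6,\qquad \|(\Pi B^\top v)_P\|^2\lesssim t\tau_*b .
\end{equation}

Let $i_*>o$ be the lowest row of $A_P$, and let $\rho=\|x_{i_*}\|^2$. By~\eqref{eq:corner},
\[
\rho\ge\frac{tm(bh/4)^2}{2\sigma^2p}=\frac{t\Lambda Rb}{32a}.
\]
Using $a\le b$, inequality~\eqref{eq:bmu}, and~\eqref{eq:corner} once more, we get
\begin{equation}\label{eq:signal}
\rho\gtrsim\Lambda R,\qquad a\mu\rho\gtrsim t\Lambda R^2\tau,\qquad g_i\ge\frac{tb\mu}{4a}\quad\text{for }i\in A_P .
\end{equation}
The last bound and~\eqref{eq:g} imply $\mu\lesssim1$. In every application of Lemma~\ref{lem:lift} below, the set $A$ consists of rows $i\ge i_*$, and we take $u_2=x_{i_*}/\sqrt\rho$ and $r_2=\sqrt\rho$. This is allowed by~\eqref{eq:align}, and it gives $r_2^2/R\gtrsim\Lambda$.

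\paragraph{Case 1: $\mu\le1/R$.}
Here $a\rho\gtrsim\Lambda R^3\tau$. Take $V_1=U^{R^8}$, which is lifted in Step 2, and take $u_1=u_2-(\Pi_U-\Pi_{V_1})u_2$. Either $u_1=u_2$, or~\eqref{eq:resid} applies with $\nu=R^8$. By~\eqref{eq:k},
\[
\sum_{i\in A_P}\ip{x_i}{u_2-u_1}^2\lesssim a+R^3\tau\lesssim a\rho/\Lambda .
\]
So at least half of $A_P$ has $\ip{x_i}{u_1}\ge r_1=\sqrt\rho/2$. For these rows, all three quantities in Lemma~\ref{lem:lift} are $\gtrsim\Lambda$, a contradiction.

\paragraph{Case 2: $\mu>1/R$.}
Now $\mu\rho\gtrsim\Lambda$. Fix a good iteration, and let $I$ be the active set of $P$ when Subroutine 5 runs. All sums over rows below are over $I$, and $\bar x$ is the mean of the $x_i$ over $I$. Define
\[
f=\sum_ig_i(x_i-\bar x)=\frac1{|I|}\sum_{i'<i}(g_i-g_{i'})(x_i-x_{i'}).
\]
Every term of the second sum is nonnegative. Keeping only the pairs $i'\le o<i$ gives
\begin{equation}\label{eq:f-low}
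f\ge\frac14\sum_{i>o}g_ix_i\qquad\text{coordinatewise.}
\end{equation}

We first show that $e=(\Pi_U-\Pi_{V_P})f$ is small. On each column vertex, $v-J_cv$ is a constant between $0$ and $2b/p$. Therefore
\[
(B^\top v)_P=\Pi_U(f-f'),\qquad\text{where } f'=\sum_ig_i'(x_i-\bar x)\ \text{ and }\ |g_i'|\le\frac{2b}{p\tau}\sum_{Q\sim P}\alpha_{PQ}\lesssim\frac bp .
\]
Since $V_P\supset U^{R^6}$, Cauchy--Schwarz and~\eqref{eq:resid} give $\|(\Pi_U-\Pi_{V_P})f'\|\lesssim b/R^6$. Combining this with~\eqref{eq:good}, \eqref{eq:bmu} and $\mu>1/R$ yields
\begin{equation}\label{eq:e}
\|e\|\lesssim\sqrt{t\tau_*b}+b/R^6\lesssim b\sqrt{t\mu}\lesssim\Lambda^{-1/2}\,tb\mu\sqrt\rho .
\end{equation}
Set $u_1=(f-e)/\|f\|$. Then $\|u_1\|\le1$ and $\Pi_Uu_1\in V_P$.

Next we bound $\|f\|$. Define
\[
\Psi=\sum_{i\ge i_*}g_i\|x_i\|\ge\frac{tb\mu\sqrt\rho}4,\qquad S=\sum_{i>o}g_i\min\{\|x_i\|^2,\rho\}\ge\frac{tb\mu\rho}4\gtrsim\Lambda tb .
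\]
In the sum $\sum_i|g_i|\,\|x_i\|$, the rows $i\ge i_*$ contribute $\Psi$. The rows $o<i<i_*$ have $\|x_i\|^2\le\rho$, so they contribute $\lesssim\sqrt{tbS}$ by Cauchy--Schwarz and~\eqref{eq:g}. The rows $i\le o$ contribute $\lesssim(tb/p)\sum_i\|x_i\|\lesssim tb$. Finally, $\|\bar x\|\sum_i|g_i|\lesssim tb$. Hence
\[
\|f\|\lesssim\Psi+\sqrt{tbS}.
\]

Suppose that $\Psi\le\sqrt{tbS}$. Let $A$ be the lowest $\lceil a/2\rceil$ rows of $A_P$. Each $i\in A$ has at least $a/2$ rows of $A_P$ at or above it. So~\eqref{eq:align}, \eqref{eq:signal} and~\eqref{eq:f-low} give
\[
\ip{x_i}f\ge\max\{S/4,\ tb\mu\|x_i\|^2/32\}.
\]
By~\eqref{eq:e} and $\|x_i\|\ge\sqrt\rho$, the second term is at least $2|\ip{x_i}e|$. Thus $\ip{x_i}{u_1}\ge r_1=S/(8\|f\|)$ on $A$, and
\[
r_1^2\gtrsim\frac S{tb}\ge\frac{\mu\rho}4\gtrsim\Lambda,\qquad |A|r_1^2\gtrsim a\mu\rho\gtrsim t\Lambda R^2\tau .
\]
Since $\sqrt{\dim V_P}/R\lesssim\sqrt t\,R^2$, this contradicts Lemma~\ref{lem:lift}.

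So $\Psi>\sqrt{tbS}$ in every good iteration, and $\|f\|\lesssim\Psi$. Among the rows $i\ge i_*$, choose a shell of radius $r\ge\sqrt\rho$ that contributes at least $\Psi/(C\log n)$ to $\Psi$. On this shell, \eqref{eq:align} and~\eqref{eq:f-low} give $\ip{x_i}f\gtrsim r\Psi$, while~\eqref{eq:e} gives $|\ip{x_i}e|\lesssim r\Psi/\sqrt\Lambda$. Thus $\ip{x_i}{u_1}\ge r_1$ on the shell for some $r_1\gtrsim r$, and $r_1^2\gtrsim\Lambda$.

Let $A$ be the part of the shell that survives the lifting of $V_P$. If $A$ carried half of the shell's contribution to $\Psi$, then $|g_i|\lesssim1$ would give $|A|\gtrsim\Psi/r$. Using $\mu\lesssim1$ and $b\ge a$, we would get
\[
|A|r_1^2\gtrsim\Psi\sqrt\rho\ge\sqrt{tbS\rho}\ge tb\rho\sqrt\mu/2\gtrsim a\mu\rho\gtrsim t\Lambda R^2\tau ,
\]
again contradicting Lemma~\ref{lem:lift}. So every good iteration multiplies $\Psi$ by at most $1-c/\log n$, and no step increases $\Psi$. But $1\le\Psi\le n^C$ throughout, and there are at least $T/2$ good iterations. This is the final contradiction. \qed

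\subsubsection{The effect of tensor screening}

Write $\cT(x^S)$ for the tensor obtained by contracting the slots in $S$ with $x$. The proofs of Lemmas~\ref{lem:prep} and~\ref{lem:lift} both use the following fact.

\begin{lemma}\label{lem:tensor}
Suppose $\|\thhat-\theta_o\|\lesssim1$ and $s\le5$. W.o.p.\ every row that survives the tensor screening of $V\subset U^{\otimes s}$ satisfies $\|\cT(\xt_i^S)\|_F\lesssim\sqrt{\dim V}$ for all $S$. In particular, $\|\Pi_V\xt_i^{\otimes s}\|^2\lesssim\sqrt{\dim V}$.
\end{lemma}

\begin{proof}
Put $K=L^2(1+\|\thhat-\theta_o\|)$, and note that $\|\cT\|_F=\sqrt{\dim V}$. Suppose that $\|\cT(\xt_i^S)\|_F>K^{|S|}\|\cT\|_F$ for some $S$. Choose such an $S$ minimal under inclusion, choose $\iota\in S$, and let $w$ be one of the vectors formed for $(i,S,\iota)$.

Expand each copy as $\xt_i$ plus noise. Contracting a slot with independent noise, or with a Gaussian vector, multiplies the expected squared Frobenius norm by at most $C$. With $D=K^{|S|-1}\|\cT\|_F$, the minimality of $S$ therefore gives $\E\|w\|^2\le CD^2$. In the same way, $\ip w{\xt_i}=\chi+\chi'$, where $\E\chi'^2\le CD^2$ and $\chi$ is the contraction of $\cT(\xt_i^S)$ with the Gaussian vectors.

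We have $\E\chi^2>K^2D^2$. Since $\chi$ is a Gaussian polynomial of bounded degree, $\E\chi^4\le C(\E\chi^2)^2$. By the Paley--Zygmund and Markov inequalities, $|\ip w{\xt_i}|>cK\|w\|$ with probability at least $c$. As $w\in U$, this implies $|\ip w{x_i}|>3L\|w\|$. W.o.p.\ this happens in one of the $T$ repetitions, and then row $i$ is removed by Lemma~\ref{lem:screen}(a).
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:prep}}

The first two bounds follow from Lemma~\ref{lem:screen}. The mean of the $x_i$ then has norm $\lesssim1$, and the noise in $\thhat$ has norm at most $\ell\sqrt{d/|I|}\lesssim1$. This gives the third bound.

Let $\Sigma=\sum_{i\in I}(\theta_i-\thhat)(\theta_i-\thhat)^\top$. We have $\|y_i-\thhat\|^2\lesssim d$ both w.o.p.\ and in expectation, and $\|\sum_i\E(y_i-\thhat)(y_i-\thhat)^\top\|\lesssim p$. Lemma~\ref{lem:conc}(b) gives $\|\widehat\Sigma-\Sigma\|\lesssim\sqrt{pd}$. If $\|w\|\le1$ and $w$ is orthogonal to the top $\nu$ eigenvectors of $\widehat\Sigma$, then Weyl's inequality yields
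\begin{equation}\label{eq:weyl}
w^\top\Sigma w\le\lambda_{\nu+1}(\Sigma)+2\|\widehat\Sigma-\Sigma\| .
\end{equation}
Changing the center from $\theta_o$ to $\thhat$ is a rank-one change to the matrix of rows, and $\Sigma$ has trace $\lesssim p$. So Lemma~\ref{lem:width} gives $\lambda_{\nu+1}(\Sigma)\lesssim\min\{p/\nu^2,pd/\nu^3\}$. Since $\sqrt{pd}\le\min\{4p/k^2,\tau\}$, we obtain~\eqref{eq:resid}. For $w\perp U$, either $k=d$ and $w=0$, or $p/k^2\le\sqrt{pd}\le\tau$.

It remains to bound the tenth moments. Rows with $\|x_i\|\lesssim1$ contribute $\lesssim p$. Let $A$ be a shell of radius $r$, with its unit vector $u$, and let $\nu\le k$ be a dyadic integer. Split $u$ into its components in $U^\nu$ and orthogonal to $U^\nu$. Lemma~\ref{lem:tensor} and~\eqref{eq:resid} give
\[
|A|r^2\le L^{C}\big(|A|\sqrt\nu+p/\nu^2\big).
\]
If $r^2\ge2L^C$, choose the largest dyadic $\nu\le k$ with $L^C\sqrt\nu\le r^2/2$. Then $|A|r^2\lesssim p/\nu^2$. Lemma~\ref{lem:tensor} for $V=U$ also gives $\|\xt_i\|^2\lesssim\min\{r^2,\sqrt k\}\lesssim\sqrt\nu$ on $A$. Hence $\sum_{i\in A}\|\xt_i\|^{10}\lesssim|A|r^2\nu^2\lesssim p$. Summing over the shells completes the proof. \qed

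\subsubsection{Proof of Lemma~\ref{lem:lift}}

Fix $s\in\{2,\dots,5\}$, and let $D=k\dim V_{s-1}$. By~\eqref{eq:k}, $D\le k^5\le16p$. We claim that $\|\widehat\phi_i\|^2\lesssim D$ both in expectation and w.o.p. The last tensor factor has squared norm $\lesssim k$. For the first $s-1$ factors, expand the copies and apply Lemma~\ref{lem:tensor} to $V_{s-1}$. Each contraction with noise multiplies the Frobenius norm by at most $\ell$ w.o.p., by Lemma~\ref{lem:conc}(a) applied to each fiber, and multiplies its expected square by at most $C$. This proves the claim.

By Lemma~\ref{lem:prep},
\[
\Big\|\sum_i\E\widehat\phi_i\widehat\phi_i^\top\Big\|\le\sum_i(C+\|\xt_i\|^2)^s\lesssim p .
\]
So by Lemma~\ref{lem:conc}(b), the matrix in Step 2 of Subroutine 4 differs from its mean by $\lesssim\sqrt{Dp}+D\lesssim\tau\sqrt{\dim V_{s-1}}$. That mean is the compression of $\sum_i\xt_i^{\otimes s}(\xt_i^{\otimes s})^\top$ to $V_{s-1}\otimes U$. Now apply Lemma~\ref{lem:width}(b), the argument for~\eqref{eq:weyl}, and the bound $pd/R^{24}\le R^3\tau$. For every $w\in V_{s-1}\otimes U$ with $\|w\|\le1$, we get
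\begin{equation}\label{eq:resid-s}
\sum_{i\in I}\ip{\xt_i^{\otimes s}}{w-\Pi_{V_s}w}^2\lesssim\tau\max\big\{R^3,\sqrt{\dim V_{s-1}}\big\}.
\end{equation}

The rest is deterministic. Let $\Lambda$ be the minimum in the lemma, and suppose that it exceeds a sufficiently large power of $L$. We may assume $r_2\ge r_1$, since otherwise we can replace $(u_2,r_2)$ by $(u_1,r_1)$. We repeatedly use the following consequence of Markov's inequality. If $m$ numbers have absolute value at least $r$, and they are perturbed by amounts whose squares sum to at most $mr^2/8$, then at least half of them still have absolute value at least $r/2$.

We have $\|\thhat-\theta_o\|\lesssim1$, $r_1^2\ge\Lambda$ and $|A|r_1^2\ge\Lambda\tau$. So the last statement of Lemma~\ref{lem:prep} shows that a constant fraction of $A$ satisfies
\[
|\ip{\xt_i}{w_1}|\ge cr_1\quad\text{and}\quad|\ip{\xt_i}u|\ge cr_2,\qquad\text{where } w_1=\Pi_Uu_1\in V_1\text{ and } u=\Pi_Uu_2 .
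\]
Define $w_s=\Pi_{V_s}(w_{s-1}\otimes u)$, which has norm at most one. We claim that, on successive subsets that each keep a constant fraction of $A$,
\[
|\ip{\xt_i^{\otimes s}}{w_s}|\ge cr_1r_2^{s-1},\qquad s=1,\dots,5 .
\]
Given the claim for $s-1$, the bound holds with $w_{s-1}\otimes u$ in place of $w_s$. By the definition of $\Lambda$,
\[
|A|r_1^2r_2^{2(s-1)}\ge
\begin{cases}
\Lambda\tau\max\{R^3,\sqrt{\dim V_1}\}&\text{if }s=2,\\
\Lambda\tau R^4&\text{if }s\ge3 .
\end{cases}
\]
For $s\ge3$ we have $\dim V_{s-1}\le\lceil R^8\rceil$. So in both cases this quantity exceeds the perturbation~\eqref{eq:resid-s} by a factor $\gtrsim\Lambda$, and the claim follows for $s$.

Thus some row of $A$ has $\|\Pi_{V_5}\xt_i^{\otimes5}\|^2\ge cr_1^2r_2^8\ge c\Lambda R^4$. This row survived the tensor screening of $V_5$, so Lemma~\ref{lem:tensor} shows that the left side is $\lesssim R^4$. This is a contradiction. \qed

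\subsubsection{Proof of Lemma~\ref{lem:two}}

The dimension bound holds by construction. If $k\le R^6$, then $\Pi=0$, so assume $k>R^6$.

\paragraph{Estimating $B^\top B$.}
We show that $\|\widehat\Gamma-B^\top B\|\lesssim\sqrt{pd}\le\tau$. Write $\widehat X=X+\Xi$ and $\widehat Z=Z+J_rEJ_c$. The patches are disjoint, so $\Xi$ has independent rows and $E$ has independent entries. The entries of $E$ have variance at most $C/(pd)$ and are at most $\ell$ in absolute value w.o.p. Each row and column of $E$ has at most $2pd$ nonzero entries. By Lemma~\ref{lem:conc}(b), $\|E\|\lesssim1$. By the $\ell_1$ bound of Lemma~\ref{lem:prep} on both sides, all absolute row sums and column sums of $Z$ are $\lesssim1$, and so $\|Z\|\lesssim1$.

Call a matrix \emph{tame} if its norm is $\lesssim\sqrt p$ and its rows have norms $\lesssim\sqrt d$. Both $X$ and $\widehat X$ are tame. Tameness is preserved under left multiplication by $J_r$, $J_c$, $Z$ and $Z^\top$. W.o.p.\ it is also preserved under left multiplication by an independent $E$ or $E^\top$, by Lemma~\ref{lem:conc}(b) applied to each row of the product.

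Let $A,A'$ be tame and independent of $E$, with rows $a_i^\top$ and $a_j'^\top$. The sum $A^\top EA'=\sum_{i,j}E_{ij}a_ia_j'^\top$ has terms of norm $\lesssim d$. Its two variance matrices have norms $\lesssim d\|A\|^2$ and $\lesssim d\|A'\|^2$. Thus $\|A^\top EA'\|\lesssim\sqrt{pd}$.

Similarly, if $A$ is tame and independent of $\Xi$, then $\Xi^\top A$ is a sum over the rows of independent terms of norm $\lesssim d$. One variance matrix has norm $\lesssim d\|A\|^2$. The other is block diagonal, with blocks of norm at most $C\sum_{i\in P}\|a_i\|^2\lesssim pd$. Thus $\|\Xi^\top A\|\lesssim\sqrt{pd}$.

These two bounds cover every term in
\[
\widehat B_1^\top\widehat B_2-B^\top B=\Xi_1^\top\widehat Z_1\widehat Z_2^\top\widehat X_2+X^\top J_rE_1J_c\widehat Z_2^\top\widehat X_2+X^\top ZJ_cE_2^\top J_r\widehat X_2+X^\top ZZ^\top\Xi_2 .
\]

\paragraph{Good subspaces exist.}
Let $Z_P$ consist of the rows of $Z$ at $P$, and let $\cE_P=\sum_{Q\sim P}\ssq(P,Q)$. If $\cE_0=0$, then $B=0$, so assume $\cE_0>0$. Each column vertex has at most $d$ neighbors, so
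\[
\|B\xi\|^2\le d\sum_P\|Z_P^\top X_P\xi_P\|^2 .
\]
The matrix $\tau Z_P$ is obtained by applying projections on both sides to the matrix $(M_{ij}-M_{o(P),j})$, taken over the active entries of the patches at $P$. By~\eqref{eq:median}, the latter has squared Frobenius norm at most $8\cE_P$. By Lemma~\ref{lem:width}, the squared $(\nu+1)$-th singular values of $Z_P$ and $X_P$ are therefore $\lesssim\cE_P/(\tau^2\nu^2)$ and $\lesssim pd/\nu^3$, respectively. The $(2\nu+1)$-th singular value of a product is at most the product of the $(\nu+1)$-th singular values of the factors. So the squared $(2\nu+1)$-th singular value of $Z_P^\top X_P$ is $\lesssim\cE_P/(\sigma^2\nu^5)$.

Take $\nu_P=\lceil R^6(1+G\cE_P/\cE_0)\rceil$. Let $V_P^*$ be the span of the top $2\nu_P$ right singular vectors of $Z_P^\top X_P$, and let $V^*=\bigoplus_PV_P^*$. Then $\dim V^*\le8GR^6$. By~\eqref{eq:k}, every $\xi\perp V^*$ with $\|\xi\|\le1$ satisfies
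\begin{equation}\label{eq:oracle}
\|B\xi\|^2\lesssim\frac{d\,\cE_0}{G\sigma^2R^{30}}\le\frac{\cE_0}{\sigma^2n}\cdot\frac{pd}{R^{30}}\le\tau_* .
\end{equation}

\paragraph{The subroutine finds comparable subspaces.}
The norm $\|B\Pi\|$ never increases during Step 2. Divide the steps into phases, starting a new phase whenever $\|B\Pi\|^2$ has halved. Consider a step at which $\|B\Pi\|^2\ge L^C\tau_*$, for a large $C$. Such steps fall into $O(\log n)$ phases.

Let $\Pi_0$ be the projection at the start of the current phase, and let $V'=\Pi_0V^*$. This subspace is a direct sum over the vertices. By the guarantee of the power method and the bound on $\widehat\Gamma$, the vector $\xi$ satisfies $\|\Pi B^\top B\xi\|\ge\|B\Pi\|^2/3$. Therefore
\[
\|B\xi\|\ge\|B\Pi\|/3\ge\|B\Pi_0\|/\sqrt{18}.
\]
Both $\Pi_{V'}\xi$ and $\xi-\Pi_{V'}\xi$ lie in the range of $\Pi_0$. The second is orthogonal to $V'$, and hence to $V^*$. By~\eqref{eq:oracle},
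\[
\|B\xi\|\le\|B\Pi_0\|\big(\|\Pi_{V'}\xi\|+1/10\big),
\]
and so $\|\Pi_{V'}\xi\|\ge1/8$.

Let $\psi=\xi_P/\|\xi_P\|$ be the unit vector added at this step. Averaging over the choice of $P$ gives $\E\|\Pi_{V'}\psi\|^2=\|\Pi_{V'}\xi\|^2\ge1/64$. On the other hand, the added vectors are orthonormal, so the numbers $\|\Pi_{V'}\psi\|^2\in[0,1]$ sum to at most $\dim V^*$ in each phase. Their total is thus at most $CGR^6\log n$.

By Azuma's inequality, the probability that all $\lceil LGR^6\rceil$ steps have $\|B\Pi\|^2\ge L^C\tau_*$ while the total stays this small is at most $e^{-cL}+n^{-\omega(1)}$. Hence w.o.p.\ $\|B\Pi\|^2\lesssim\tau_*$ at the end. \qed

\section{Discussion}

Theorem~\ref{thm:main} does not reach the minimax rate: with $n^2$ observations, a factor $n^{1/54+o(1)}$ remains. We make no claim that the exponent is optimal among efficient estimators. It comes from the bound $pd\le R^{27}\tau$, which lets a subspace of dimension $R^8$ leave a residual of only $R^3\tau$. This is used in Case 1 of Proposition~\ref{prop:corner} and in~\eqref{eq:resid-s}, so an improvement along these lines would have to address both steps. Three further questions remain.
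\begin{itemize}
\item The factor $\exp(C\log^{2/3}n)$ makes the guarantee asymptotic rather than practical. Can it be replaced by a small power of $\log n$?
\item Our estimate need not belong to $\Cperm$. Can a proper estimator attain the same rate in the same time?
\item Like the analysis in~\cite{MPW18}, ours splits the sample into independent parts. Does the theorem hold when every entry is observed exactly once?
\end{itemize}

\appendix

\section{Running time}\label{app:time}

We count real arithmetic operations and random draws. We charge $\widetilde O(m^3)$ for diagonalizing a symmetric $m\times m$ matrix. Inverse polynomial accuracy suffices there, since it is absorbed in the estimation error. There are $\lesssim1$ batches, rounds, pairs of chains and scales, so it is enough to bound the cost of each. The Haar transforms cost $\lesssim n^2$. A window panel costs $\lesssim p_1n$, including the later evaluation of its recorded tests, so these panels cost $\lesssim n^2$ in total.

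Consider a vertex of a patch system. By~\eqref{eq:k}, $k^6\le16pd\le16n$, and also $R^8\le n^{1/6}$. So every $V_s$ has dimension $O(n^{1/6})$ and has an explicit orthonormal basis with $O(n^{1/6}k^5)=O(n)$ entries. Each of the following therefore costs $\lesssim n$:
\begin{itemize}
\item forming one copy $y_i$, one vector in Subroutine 3, or one $\widehat\phi_i$;
\item adding one outer product, of size $d^2\le n$ or $O(n^{2/3})$;
\item evaluating one test on the panel, since $pd\le n$.
\end{itemize}
A vertex performs $\lesssim p$ such operations. Its diagonalizations and changes of basis cost $\lesssim pn$. The total over all vertices is $\lesssim Gpn\lesssim n^2$.

Subroutine 5 goes beyond initialization only if $R^6<k$. Once the copies $\widehat B$ are stored, a product with $\Pi\widehat\Gamma\Pi$ costs $O(Gdpk)$. Step 2 therefore costs $\lesssim G^2dpk^2\lesssim n^2dk^2/p\lesssim n^2$.

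Forming $\widehat B$ takes one product of a $2p\times2p$ matrix with a $2p\times k$ matrix for each of at most $Gd$ edges. Done directly, this costs $O(Gdp^2k)=O(n^{13/6})$. Coppersmith~\cite{Cop97} showed that a product with dimensions $m\times m^{0.29}\times m$ takes $m^{2+o(1)}$ operations, and matrix multiplication exponents do not depend on the order of the three dimensions. Since $k\le2p^{1/5}$, the cost falls to $Gdp^2n^{o(1)}\le n^{2+o(1)}$.

Finally, each vertex records $\lesssim1$ tests. After summing every row over every column piece, at cost $O(n^2)$, we can evaluate a test on its whole group in $\lesssim nd$ operations. The total for Step 4 of Algorithm 2 is $\lesssim Gnd\lesssim n^2$. This proves the running times in Theorem~\ref{thm:main}.

\end{document}
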